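# A Short Proof of Optimal Personalized Subspace Learning for Multi-view Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Li, Kong and Zhou (2026) showed that Tucker personalized subspace PCA (TPS-PCA) recovers the shared and private subspaces of multi-view tensors at view-wise rates that are minimax optimal for a moderate number of views. We give a short, self-contained proof. The upper bounds follow from three matrix identities and one variance computation. They hold with explicit constants at every signal level, and the noise only needs uncorrelated entries of bounded variance. The lower bounds follow by perturbing a single column. Like the original proof, our main argument holds the preliminary mode estimators fixed. We also treat mode estimators that depend on the noise. The rates then persist for a bounded number of views, and an example shows that the shared rate can fail when the number of views grows.

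## 1 Introduction

Multi-way data often arrive as several tensors that describe the same subjects. For example, a collection of firms may be observed through both their returns and their financial characteristics. Some variation is then common to all views, and some belongs to one view only. For matrices, the two parts are separated by JIVE (Lock et al., 2013), its spectral version AJIVE (Feng et al., 2018), and personalized PCA (Shi and Kontar, 2024).

Qin et al. (2026) proposed TPS-PCA for tensors of different shapes. With $K$ views and signal strength $\sigma_{\min}$, their main theorem bounds the squared error of the shared subspace by a multiple of $1/(K\sigma_{\min}^2)+1/\sigma_{\min}^4$. Each private subspace costs a further $1/\sigma_{\min}^2$. Since the estimator is little more than an average of projectors, we ask: *can its rates be derived from the algebra of projectors alone?*

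Three lines of earlier work bear on this question.

First, the proof of Qin et al. (2026) follows the bias–variance analysis of distributed PCA by Fan et al. (2019). It imports a local expansion of spectral projectors, applies it to a symmetric dilation and to its negative, and treats small and large perturbations separately. It also uses a Wedin-type bound, a covering argument, and an Orlicz-norm inequality for sums in Hilbert space. The lower bounds use Grassmannian packings and Fano's inequality.

Second, Yang and Ma (2025) and Li and Lyu (2025) analyze AJIVE, and Song et al. (2026) analyze a bias-corrected estimator for two views. These works capture the effect of nearly aligned private subspaces more finely than the theorem considered here, but they do not contain it. For instance, the upper bound of Yang and Ma assumes Gaussian noise and carries logarithmic factors and a condition number.

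Third, the linear term in the perturbation of a singular subspace is classical (Li and Vaccaro, 1991). Its remainder can be controlled by a series expansion (Xia, 2021) or by a Riemannian Newton step (Zhong and Ling, 2026). Two results valid for perturbations of any size are closest to our approach. Luo et al. (2021) bound the subspace error using only the optimality of the truncated SVD. Vu et al. (2021) prove a quadratic remainder bound for the truncated SVD itself.

### 1.1 Contributions

First, we prove the main theorem of Qin et al. (2026) under weaker assumptions (Theorem 2). We keep the principle of Fan et al. (2019) that linear errors average out while quadratic errors need not. The simplification is that the SVD residual $R$ of a signal $M$ with noise $E$ satisfies
$$RM^\top=R(R-E)^\top,$$
whose right side is visibly of second order. This gives the required expansion in a few lines, in Frobenius norm and for every $E$ (Lemma 6). A second moment then replaces all the concentration arguments. The only spectral tool beyond the SVD is Ky Fan's maximum principle.

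Second, we obtain both minimax lower bounds from one hypercube, by the method of Assouad (1983) (Theorem 5).

Third, we examine mode estimators that depend on the noise, a case that the original proof does not cover (Propositions 3 and 4). Theorems 2 and 5 do not rely on this part.

### 1.2 Organization and Notations

Sections 2 and 3 recall the model and the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix. The proof of the main theorem consists of Section A.2 and Lemmas 6 and 7.

We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $A^\dagger$ for the Moore–Penrose inverse. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. All projectors are orthogonal. For matrices $U,\hat U$ of the same size with orthonormal columns, $\|\sin\Theta(\hat U,U)\|_{\rm op}=\|\hat U\hat U^\top-UU^\top\|_{\rm op}$ is the sine of their largest principal angle. We write $a\lesssim b$ if $a$ is at most a constant times $b$.

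## 2 Problem Formulation

For each view $k\in[K]$, stack the observations on $n$ subjects along a last mode. The model is
$$
\mathcal X^{(k)}=\mathcal C^{(k)}\times_1U_1^{(k)}\cdots\times_{L_k}U_{L_k}^{(k)}\times_{L_k+1}[V,W^{(k)}]+\mathcal E^{(k)}.
$$
The matrices $U_j^{(k)}\in\mathbb R^{p_j^{(k)}\times r_j^{(k)}}$ and $[V,W^{(k)}]\in\mathbb R^{n\times r_k}$ have orthonormal columns. The shared part $V$ has $r_s$ columns, where $0<r_s<r_k$.

Unfolding along the subject mode gives
$$
X^{(k)}=T^{(k)}+Z^{(k)},\qquad T^{(k)}=[V,W^{(k)}]\,C^{(k)}\,(U_\otimes^{(k)})^\top, \tag{1}
$$
where $U_\otimes^{(k)}=U_1^{(k)}\otimes\cdots\otimes U_{L_k}^{(k)}$, and $C^{(k)}$ is $r_k\times d_k$ with $d_k=\prod_jr_j^{(k)}$. The targets are $P_V=VV^\top$ and $P_W^{(k)}=W^{(k)}(W^{(k)})^\top$. We also put
$$
P^{(k)}=P_V+P_W^{(k)},\qquad \Sigma_0=\frac1K\sum_{k=1}^KP^{(k)}.
$$

## 3 Methodology

TPS-PCA takes as input preliminary estimators $\hat U_j^{(k)}$ of the $U_j^{(k)}$, with orthonormal columns. Let $\hat U_\otimes^{(k)}$ be their Kronecker product.

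**Algorithm 1** (Qin et al., 2026).

1. Let $\tilde V^{(k)}$ contain the top $r_k$ left singular vectors of $\tilde M^{(k)}=X^{(k)}\hat U_\otimes^{(k)}$. Set $\tilde P^{(k)}=\tilde V^{(k)}(\tilde V^{(k)})^\top$.
2. Let $\hat V$ contain the top $r_s$ eigenvectors of $\tilde\Sigma_0=K^{-1}\sum_k\tilde P^{(k)}$. Set $\hat P_V=\hat V\hat V^\top$.
3. Let $\hat W^{(k)}$ contain the top $r_k-r_s$ left singular vectors of $(I-\hat P_V)\tilde V^{(k)}$. Set $\hat P_W^{(k)}=\hat W^{(k)}(\hat W^{(k)})^\top$.

Ties may be broken in any measurable way. For completeness, we record the variational description given by Qin et al.

**Theorem 1 (One-step global optimum).** *The output of Algorithm 1 minimizes $\sum_k\|AA^\top+B^{(k)}(B^{(k)})^\top-\tilde P^{(k)}\|_F^2$ over all $A\in\mathbb R^{n\times r_s}$ and $B^{(k)}\in\mathbb R^{n\times(r_k-r_s)}$ for which every $[A,B^{(k)}]$ has orthonormal columns.*

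## 4 Theory

We work under four assumptions.

**Assumption 1 (Noise).** The entries of $Z^{(1)},\dots,Z^{(K)}$, taken together, are centered and pairwise uncorrelated, with variances at most a constant $\nu^2$.

**Assumption 2 (Mode estimators).** For all $j$ and $k$, $\|\sin\Theta(\hat U_j^{(k)},U_j^{(k)})\|_{\rm op}\le1/2$.

**Assumption 3 (Misalignment).** For some $\theta\in(0,1)$, $\|K^{-1}\sum_kP_W^{(k)}\|_{\rm op}\le1-\theta$.

**Assumption 4 (Signal).** There are constants $L,d$ with $L_k\le L$ and $d_k\le d$ for all $k$. The $r_k$-th singular value of each $C^{(k)}$ is at least $\sqrt n\,\sigma_{\min}>0$.

These are implied by the four assumptions of Qin et al. (2026). They additionally require independent sub-Gaussian noise, $p_j^{(k)}\lesssim n$, and $\sigma_{\min}$ bounded away from zero.

### 4.1 View-wise Decoupling Consistency

Qin et al. regard the mode estimators as given. Step 4 of their proof holds them fixed in order to conclude that $Z^{(k)}\hat U_\otimes^{(k)}$ is centered. We make this convention explicit.

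**Theorem 2 (Statistical upper bounds).** *Let Assumptions 1–4 hold, and let the family $\{\hat U_j^{(k)}\}$ be fixed or independent of the noise. Put $\eta=\nu\sqrt{(4/3)^Ld}\,/\sigma_{\min}$. Then, for every $k$,*
$$
\mathbb E\|\hat P_V-P_V\|_F\le\frac{4\eta}{\theta\sqrt K}+\frac{36\eta^2}{\theta},\qquad
\mathbb E\|\hat P_W^{(k)}-P_W^{(k)}\|_F\le3\eta+\frac{4\eta}{\theta\sqrt K}+\frac{36\eta^2}{\theta}.
$$
*In particular,*
$$
\|\hat P_V-P_V\|_F^2=O_p\Big(\frac1{K\theta^2\sigma_{\min}^2}+\frac1{\theta^2\sigma_{\min}^4}\Big), \tag{2}
$$
$$
\|\hat P_W^{(k)}-P_W^{(k)}\|_F^2=O_p\Big(\frac1{\sigma_{\min}^2}+\frac1{K\theta^2\sigma_{\min}^2}+\frac1{\theta^2\sigma_{\min}^4}\Big). \tag{3}
$$

The rates (2) and (3) are exactly those of Qin et al. In practice the mode estimators may be computed from the same data, so we also consider that case, under their noise and dimension conditions.

**Proposition 3 (Dependent mode estimators).** *Let Assumptions 1–4 hold, with $p_j^{(k)}\lesssim n$ and independent sub-Gaussian noise entries of variance proxy $\nu^2$. Allow the mode estimators to depend arbitrarily on the data, and put*
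$$\rho^2=\max_{j,k}\mathbb E\|\sin\Theta(\hat U_j^{(k)},U_j^{(k)})\|_{\rm op}^2\le1/4.$$
*Then (2) and (3) hold with the additional term $\rho^2/(\theta^2\sigma_{\min}^2)$.*

Both rates are therefore unchanged if $\rho^2\lesssim1/K+1/\sigma_{\min}^2$, which is automatic for bounded $K$. For constant $\theta$, the private rate (3) is always unchanged. For the shared rate, some restriction is necessary.

**Proposition 4 (Failure under unrestricted dependence).** *There are Gaussian models and data-dependent mode estimators satisfying the conditions of Proposition 3, with $K=\sigma_{\min}^2=n$ and $\theta=1/2$, for which*
$$\|\hat P_V-P_V\|_F^2\ge\frac{1+o_p(1)}{12n}.$$
*For these models, the rate in (2) is $8/n^2$.*

### 4.2 View-wise Minimax Optimality

Fix the dimensions and ranks. Let $\Theta$ be the set of signals (1) for which the $r_k$ singular values of each $C^{(k)}/\sqrt n$ lie in $[\sigma_{\min},\sigma_{\max}]$.

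**Theorem 5 (Information lower bound).** *Let the noise entries be i.i.d. standard normal, and let $n\ge2\max_kr_k$. Then, for every $l\in[K]$,*
$$
\inf_{\hat H}\sup_\Theta\mathbb E\|\hat H-P_V\|_F^2\ge\frac1{26}\min\Big\{1,\frac1{K\sigma_{\max}^2}\Big\},\qquad
\inf_{\hat H}\sup_\Theta\mathbb E\|\hat H-P_W^{(l)}\|_F^2\ge\frac1{26}\min\Big\{1,\frac1{\sigma_{\max}^2}\Big\},
$$
*where $\hat H$ ranges over all matrix-valued estimators. The same bounds hold over the subset of $\Theta$ satisfying Assumption 3, provided that it is nonempty and $n\ge2\lceil2/(1-\theta)\rceil\max_kr_k$.*

**Remark (Optimality).** Qin et al. assume $\sigma_{\max}\lesssim\sigma_{\min}$ and $\sigma_{\min}\gtrsim1$. Theorem 5 then gives their lower bounds $1/(K\sigma_{\min}^2)$ and $1/\sigma_{\min}^2$. For constant $\theta$, the second matches (3), and the first matches (2) when $K\lesssim\sigma_{\min}^2$.

## 5 Discussion

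Second moments suffice in Theorem 2 because each compressed view has a bounded number of columns. The Frobenius and operator norms of its noise are then comparable, so working with the former loses nothing in the rate. For matrices with many columns this choice would be wasteful. We have not tried to optimize the dependence on the ranks or on $\theta$. For the latter, see Yang and Ma (2025) and Song et al. (2026).

# Appendix

## A Proof of the Theoretical Results

We drop the superscript $(k)$ when only one view is involved. Write
$$
\tilde M=M+E,\qquad M=T\hat U_\otimes,\qquad E=Z\hat U_\otimes,
$$
and define
$$
G=(I-P)EM^\dagger,\qquad\varepsilon=\|E\|_F\|M^\dagger\|_{\rm op}.
$$

Two standard facts are used throughout. *Ky Fan's principle* says that, for symmetric $S$, a projector onto its top $r$ eigenvectors maximizes $\langle S,\cdot\rangle$ among projectors of rank $r$. Also, for projectors $P_1,P_2$ of equal rank $r$,
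$$
\tfrac12\|P_1-P_2\|_F^2=r-\langle P_1,P_2\rangle=\langle I-P_1,P_2\rangle=\|(I-P_1)P_2\|_F^2. \tag{4}
$$

### A.1 Proof of Theorem 1

By (4), the task is to maximize
$$K\langle\tilde\Sigma_0,AA^\top\rangle+\sum_k\langle\tilde P^{(k)},B^{(k)}(B^{(k)})^\top\rangle.$$
The first term is maximized by $\hat V$. The $k$-th summand of the second is at most $r_k-r_s$. By Lemma 7, $\hat W^{(k)}$ attains this value and is orthogonal to $\hat V$. ∎

### A.2 Proof of Theorem 2

By conditioning, we may take the mode estimators to be fixed.

***Step 1: One view.*** We have $M=[V,W]\,C\bigotimes_j(U_j^\top\hat U_j)$. By Assumption 2, each square matrix $U_j^\top\hat U_j$ has least singular value at least $\sqrt3/2$. Hence $M$ has the same column space as $[V,W]$, and
$$
MM^\dagger=P,\qquad\|M^\dagger\|_{\rm op}^2\le\frac{(4/3)^L}{n\sigma_{\min}^2}. \tag{5}
$$
The matrix $E$ has at most $nd$ entries, each centered with variance at most $\nu^2$. Therefore $\mathbb E\varepsilon^2\le\eta^2$.

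***Step 2: Averaging.*** Each $G^{(k)}$ is linear in $Z^{(k)}$, so $\mathbb E\langle G^{(k)},G^{(l)}\rangle=0$ for $k\ne l$. Since $\|G^{(k)}\|_F\le\varepsilon^{(k)}$, we get $\mathbb E\|K^{-1}\sum_kG^{(k)}\|_F^2\le\eta^2/K$. Averaging the expansion in Lemma 6 over the views now gives
$$
\mathbb E\|\tilde\Sigma_0-\Sigma_0\|_F\le2\,\mathbb E\Big\|\frac1K\sum_kG^{(k)}\Big\|_F+\frac{18}K\sum_k\mathbb E(\varepsilon^{(k)})^2\le\frac{2\eta}{\sqrt K}+18\eta^2. \tag{6}
$$

***Step 3: The shared subspace.*** This is the curvature argument of Vu et al. (2013), which Qin et al. also use. We have $\Sigma_0V=V$, and Assumption 3 gives $\theta(I-P_V)\preceq I-\Sigma_0$. Thus
$$
\frac\theta2\|\hat P_V-P_V\|_F^2
\le\langle I-\Sigma_0,\hat P_V\rangle
=\langle\Sigma_0,P_V-\hat P_V\rangle
\le\langle\tilde\Sigma_0-\Sigma_0,\hat P_V-P_V\rangle,
$$
where the first inequality uses (4) and the last uses Ky Fan's principle for $\tilde\Sigma_0$. By Cauchy–Schwarz,
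$$\|\hat P_V-P_V\|_F\le\frac2\theta\|\tilde\Sigma_0-\Sigma_0\|_F.$$
Together with (6), this proves the first bound.

***Step 4: The private subspace.*** Lemma 7 gives $\hat P_W\preceq\tilde P$ and $\hat P_W\preceq I-\hat P_V$. Since $I-P_W=(I-P)+P_V$,
$$
\langle I-P_W,\hat P_W\rangle\le\langle I-P,\tilde P\rangle+\langle P_V,I-\hat P_V\rangle.
$$
By (4), this says
$$
\|\hat P_W-P_W\|_F^2\le\|\tilde P-P\|_F^2+\|\hat P_V-P_V\|_F^2.
$$
Lemma 6 then yields $\|\hat P_W-P_W\|_F\le3\varepsilon+\|\hat P_V-P_V\|_F$, which proves the second bound. Applying Markov's inequality and squaring gives (2) and (3). ∎

### A.3 Proof of Proposition 3

The bound (5), Lemmas 6 and 7, and the inequalities in Steps 3 and 4 above are deterministic. It therefore suffices to show that
$$
\mathbb E\varepsilon^2\lesssim\frac1{\sigma_{\min}^2},\qquad
\mathbb E\Big\|\frac1K\sum_kG^{(k)}\Big\|_F\lesssim\frac1{\sqrt K\sigma_{\min}}+\frac\rho{\sigma_{\min}}. \tag{7}
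$$
Let $N$ be as in Lemma 8. Every column of $E$ has norm at most $N$, so (5) gives the first claim. For the second, write $G=(I-P)ZJ$ with $J=\hat U_\otimes M^\dagger$. We compare $J$ with the nonrandom matrix $T^\dagger$.

***Step 1: Comparing the two inverses.*** Let $\Pi$ and $\hat\Pi$ project onto the column spaces of $U_\otimes$ and $\hat U_\otimes$, and put $\delta=\|\hat\Pi-\Pi\|_{\rm op}$. Changing one Kronecker factor at a time gives $\delta\le\sum_j\|\sin\Theta(\hat U_j,U_j)\|_{\rm op}$. Hence $\mathbb E\delta^2\le L^2\rho^2$.

Fix $x$ and put $y=Jx$. Since $TJ=P=TT^\dagger$, we have $T^\dagger x=T^\dagger Ty$, the projection of $y$ onto the row space of $T$. Moreover, $y=\hat\Pi b$, where $b=T^\top(MM^\top)^\dagger x$ lies in that row space. In particular, $\Pi b=b$. If $y\neq0$, it follows that
$$
\|y-T^\dagger x\|\le\operatorname{dist}(y,\mathbb Rb)=\|y\|\sin\angle(b,y)=\|y\|\frac{\|b-\hat\Pi b\|}{\|b\|}\le\delta\|y\|.
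$$
If $y=0$, the left side vanishes. Thus $\|J-T^\dagger\|_{\rm op}\le\delta\|M^\dagger\|_{\rm op}$.

***Step 2: Averaging.*** The columns of $J-T^\dagger$ lie in $\bigotimes_j\operatorname{span}[U_j,\hat U_j]$. This space has an orthonormal basis of at most $2^Ld$ Kronecker products of unit vectors. By Cauchy–Schwarz, (5) and Lemma 8,
$$
\mathbb E\|G-(I-P)ZT^\dagger\|_F\le\sqrt{2^Ld}\;\mathbb E\big[N\delta\|M^\dagger\|_{\rm op}\big]\lesssim\rho/\sigma_{\min}.
$$
The matrices $(I-P)ZT^\dagger$ are centered and independent across views. Each has mean squared norm at most $n\nu^2\|T^\dagger\|_F^2\le d\nu^2/\sigma_{\min}^2$. Their average therefore has expected norm $\lesssim1/(\sqrt K\sigma_{\min})$, which proves (7). ∎

### A.4 Proof of Proposition 4

Let $n\ge4$ be even, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Take $K=n$ views with
$$L_k=1,\qquad U_1^{(k)}=[e_1,e_2],\qquad C^{(k)}=nI_2,\qquad V=e_1,$$
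and standard normal noise. Set $W^{(k)}=e_2$ for even $k$ and $W^{(k)}=e_3$ for odd $k$. Then $\sigma_{\min}^2=n$ and $\theta=1/2$.

The fourth row of $X^{(k)}$ is pure noise. Let $g_k\in\mathbb R^n$ be that row with its first two entries replaced by zero, and define
$$
\hat U_1^{(k)}=\Big[\frac{\sqrt3}2e_1+\frac{g_k}{2\|g_k\|},\ e_2\Big].
$$
Assumption 2 holds, and $M^{(k)}=n[\frac{\sqrt3}2e_1,W^{(k)}]$. Consequently,
$$
e_4^\top G^{(k)}e_1=\frac1n\Big(e_4^\top Z^{(k)}e_1+\frac{\|g_k\|}{\sqrt3}\Big),\qquad e_1^\top G^{(k)}e_4=0,\qquad e_4^\top\Sigma_0e_1=0.
$$
The variables $\|g_k\|^2$ are independent and $\chi^2_{n-2}$-distributed. By (7), the averaged remainder from Lemma 6 is $O_p(1/n)$. Hence $e_4^\top\tilde\Sigma_0e_1=(1+o_p(1))/\sqrt{3n}$.

Put $D=P_V-\hat P_V$. Since $\hat P_V$ commutes with $\tilde\Sigma_0$ and $\|\tilde\Sigma_0\|_{\rm op}\le1$,
$$
e_4^\top\tilde\Sigma_0e_1=e_4^\top(\tilde\Sigma_0P_V-P_V\tilde\Sigma_0)e_1=e_4^\top(\tilde\Sigma_0D-D\tilde\Sigma_0)e_1\le2\|D\|_F.
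$$
The claim follows. ∎

### A.5 Proof of Theorem 5

***Step 1: A hypercube.*** Choose a point of $\Theta$ at which $V,W^{(1)},\dots,W^{(K)}$ together span at most $n/2$ dimensions. Nested private subspaces will do. Let $f_1,\dots,f_m$, with $m=\lceil n/2\rceil$, be orthonormal and orthogonal to this span.

For the shared bound, let $v$ be the first column of $V$ and put $s=K$. For the private bound, let $v$ be the first column of $W^{(l)}$ and put $s=1$. For $\tau\in\{\pm1\}^m$, replace this column by
$$
v_\tau=cv+a\sum_{i=1}^m\tau_if_i,\qquad a^2=\frac1{2n}\min\Big\{1,\frac1{s\sigma_{\max}^2}\Big\},\qquad c=\sqrt{1-ma^2}\ge\frac1{\sqrt2}.
$$
The resulting signals lie in $\Theta$. Their target projectors $P_\tau$ satisfy $f_i^\top P_\tau v=ac\,\tau_i$.

***Step 2: One sign at a time.*** Given an estimator $\hat H$, put $h_i=f_i^\top\hat Hv$. Then
$$\|\hat H-P_\tau\|_F^2\ge\sum_i(h_i-ac\,\tau_i)^2.$$
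Flipping $\tau_i$ affects $s$ views and moves the mean of the data by at most $2a\sqrt{sn}\,\sigma_{\max}\le2$ in Euclidean norm. The two Gaussian densities $p_\pm$ therefore satisfy $\int\min(p_+,p_-)\ge2\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Since $(h-ac)^2+(h+ac)^2\ge2a^2c^2\ge a^2$ for every $h$,
$$
\frac12\int(h_i-ac)^2p_++\frac12\int(h_i+ac)^2p_-\ge\Phi(-1)\,a^2.
$$
Average over the other signs and sum over $i$. The average risk over the hypercube is at least $\Phi(-1)ma^2$. Both bounds follow, because $m\ge n/2$ and $\Phi(-1)/4>1/26$.

***Step 3: Imposing Assumption 3.*** If the subset is nonempty, then $1/K\le1-\theta$. Take $q=\lceil2/(1-\theta)\rceil$ mutually orthogonal subspaces of dimension $\max_kr_k-r_s$, all orthogonal to $V$. Place the private subspaces in them cyclically. This starting point spans at most $n/2$ dimensions, and
$$\Big\|\frac1K\sum_kP_W^{(k)}\Big\|_{\rm op}\le\frac{\lceil K/q\rceil}K\le\max\Big\{\frac1K,\frac2q\Big\}\le1-\theta.$$
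Changing a column of $V$ does not affect this norm. In the private case, let $B$ collect all the other private columns, so that $\|\sum_kP_W^{(k)}\|_{\rm op}=\|[B,v_\tau]\|_{\rm op}^2$. The Gram matrix of $[B,v_\tau]$ is a convex combination of those of $[B,v]$ and $[B,-v]$, which have equal norms. Hence the whole hypercube satisfies Assumption 3. ∎

## B Technical Lemmas

The first inequality below is proved as in Luo et al. (2021). The second is a counterpart, for projectors, of the global remainder bound of Vu et al. (2021).

**Lemma 6 (Global linearization).** *Let $M$ have rank $r$, let $P=MM^\dagger$, and let $E$ be any matrix of the same size. Let $\tilde P$ project onto the top $r$ left singular vectors of $\tilde M=M+E$. With $G=(I-P)EM^\dagger$ and $\varepsilon=\|E\|_F\|M^\dagger\|_{\rm op}$,*
$$
\|\tilde P-P\|_F^2\le8\varepsilon^2,\qquad\|\tilde P-P-G-G^\top\|_F\le18\varepsilon^2.
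$$

*Proof.* Put $\Delta=\tilde P-P$ and $R=(I-\tilde P)\tilde M$. Ky Fan's principle for $\tilde M\tilde M^\top$ gives $\|R\|_F\le\|(I-P)\tilde M\|_F\le\|E\|_F$. Since $P=(\tilde M-E)M^\dagger$,
$$
\Delta P=-(I-\tilde P)P=(I-\tilde P)EM^\dagger-RM^\dagger=G-\Delta EM^\dagger-RM^\dagger. \tag{8}
$$
The third expression has norm at most $2\varepsilon$, so (4) gives $\|\Delta\|_F^2\le8\varepsilon^2$.

Because $\tilde P$ commutes with $\tilde M\tilde M^\top$, we have $R\tilde M^\top=RR^\top$. Therefore
$$
RM^\dagger=RM^\top(MM^\top)^\dagger=R(R-E)^\top(MM^\top)^\dagger,
$$
which has norm at most $2\varepsilon^2$. Now (8) yields $\|\Delta P-G\|_F\le3\varepsilon^2+2\varepsilon^2$.

Finally, $\tilde P^2=\tilde P$ reads
$$
\Delta=\Delta P+(\Delta P)^\top+\Delta^2.
$$
Hence $\|\Delta-G-G^\top\|_F\le5\varepsilon^2+5\varepsilon^2+8\varepsilon^2$. ∎

Qin et al. (2026) use the next dimension count to prove Theorem 1. In Section A.2 it also removes the need for a perturbation bound for the private subspace.

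**Lemma 7 (Location of the private estimator).** *In each view, $\hat P_W\preceq\tilde P$ and $\hat P_W\preceq I-\hat P_V$.*

*Proof.* For a unit vector $x$, we have $\|\tilde V^\top(I-\hat P_V)x\|\le1$. Equality holds exactly when $x\in\operatorname{span}(\tilde V)\cap\operatorname{span}(\hat V)^\perp$. This intersection has dimension at least $r_k-r_s$. It therefore contains the top $r_k-r_s$ left singular vectors of $(I-\hat P_V)\tilde V$. ∎

The last lemma is the standard bound on the spectral norm of a random tensor (Tomioka and Suzuki, 2014). It is needed only for Propositions 3 and 4.

**Lemma 8 (Uniform noise level).** *Under the conditions of Proposition 3, let $N$ be the supremum of $\|Z(u_1\otimes\cdots\otimes u_{L_k})\|$ over unit vectors $u_j\in\mathbb R^{p_j}$. Then $\mathbb EN^2\lesssim n$.*

*Proof.* The quantity $N$ is the supremum of the multilinear form $x^\top Z(u_1\otimes\cdots\otimes u_{L_k})$ over at most $L+1$ unit spheres. Replacing each sphere by a $1/(2L+2)$-net reduces the supremum by at most $N/2$. The product of the nets can be taken to have at most $(4L+5)^{n+\sum_jp_j}$ points. At each point the form is sub-Gaussian with variance proxy $\nu^2$. Hence
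$$
\mathbb P(N>2t)\le(4L+5)^{n+\sum_jp_j}\exp\{-t^2/(2\nu^2)\}.
$$
Since $\sum_jp_j\lesssim n$, integrating this tail bound, truncated at one, proves the claim. ∎
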